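# Linear Speedup of the Weight Quantization Floor Takes Exponentially Many Rounds in Momentum-Free Federated Learning on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. give a convergence bound for federated learning (FL) with weight and gradient quantization whose error floor decreases like $1/N$ with $N$ devices. We study how small this floor can be for smooth nonconvex losses when the global model is stored on a grid of spacing $\delta_w$. We consider *momentum-free* algorithms, which see the model only through stochastic gradients and remember only the magnitudes of past gradients. Their rounding, schedules, local steps and coupling of coordinates are arbitrary. Suppose that the devices share one loss, each draws $H$ gradients per round with coordinatewise second moment at most $\tau^2/d$, and the noise law may change between rounds. Without gradient quantization, once the number $K$ of rounds exceeds a fixed polynomial in the parameters, the minimax average squared gradient norm is

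$$\Theta\left(L^2d\delta_w^2+\frac{L\sqrt d\,\delta_w\tau}{\sqrt{NH\min\{NH,\ln K\}}}\right)\qquad\text{for } L\sqrt d\,\delta_w\le\tau .$$

For fixed $H$, a $1/N$ floor is therefore attainable on fine grids, but only after $e^{\Omega(N)}$ rounds. The lower bound extends to unbiased gradient quantizers. For memoryless rules that see only the aggregated gradient, we show that stochastic rounding attains the optimal floor up to a constant, however long they run.

## I. Introduction

Mobile devices in FL save computing time by storing weights in few bits, and save transmission time by quantizing their uploads. Quantized weights leave an error floor that longer training does not remove. A designer therefore needs to know whether more devices can make up for fewer bits.

Chen et al. [1] analyze local SGD with both kinds of quantization. Their bound on the average squared gradient norm [1, Theorem 1 and Eq. (37)] consists of terms that vanish polynomially in the number of iterations, plus the floor

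$$2LH\sqrt d\,\tau\sum_{n=1}^N p_n^2\,\delta_{w,n}(1+2\delta_{g,n}).\tag{1}$$

Here $p_n$ is the weight of device $n$, and $\delta_{w,n}$ and $\delta_{g,n}$ describe its two quantizers. For identical devices, (1) decreases like $1/N$. We ask whether any redesign of the local steps, the aggregation and the rounding can reach or improve this rate without a master copy of the weights or a momentum buffer.

The earlier lower bounds on this floor that we know of either concern one fixed update rule or use only the fact that the output lies on the grid. A general rule is harder to analyze. It can correlate its moves across coordinates, use some coordinates as scratch space for others, or wait for unusually informative batches. Under the assumptions of Section II, our contributions are the following.

- We prove a lower bound for every momentum-free algorithm, in every dimension and at every horizon, with heterogeneous gradient quantizers (Theorem 1). For fixed $H$, it shows that reaching the order of (1) takes exponentially many rounds in $N$.
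- Without gradient quantization, and after polynomially many rounds, we match this bound up to a constant, including its dependence on $\ln K$ (Theorem 2). The algorithm stores one flag per coordinate.
- For memoryless rules that see only the aggregated gradient, we determine the joint cost of the two quantizations (Theorem 3). With identical quantizers and $1+\delta_g\le N$, the noise-dependent part of the optimal floor has order $L\sqrt d\,\delta_w\tau\sqrt{(1+\delta_g)/(NH)}$.

Section II gives the model and Section III the results. Section IV discusses related work, and Section V concludes. The proofs are in the appendices.

## II. Momentum-Free FL with Weight and Gradient Quantizations

### A. Problem setting

There are $N$ devices and $K$ communication rounds. Each device makes $H$ gradient queries per round, where a minibatch of size $M$ may be counted as $M$ queries. The global model $w^k$ lies in $\delta\mathbb Z^d$, where $\delta=\delta_w$, and $w^0$ is fixed. Throughout, the known parameters satisfy

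$$L\sqrt d\,\delta\le\tau,\qquad \Delta\ge\sqrt d\,\delta\tau .\tag{2}$$

An *instance* consists of a loss, an oracle and gradient quantizers satisfying the following assumptions.

**Assumption 1.** All devices have the same $L$-smooth loss $F:\mathbb R^d\to\mathbb R$, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2.** Before round $k$, the oracle fixes laws $P_k(\cdot\mid v)$, which may depend on earlier rounds. A query at $v$ returns an independent draw $g\sim P_k(\cdot\mid v)$ with $\mathbb Eg=\nabla F(v)$ and $\mathbb Eg_i^2\le\tau^2/d$ for all $i$.

**Assumption 3.** The gradient quantizers use fresh independent randomness and satisfy $\mathbb EQ_n(y)=y$ and $\mathbb E\|Q_n(y)-y\|_2^2\le\delta_{g,n}\|y\|_2^2$. The algorithm knows only the numbers $\delta_{g,n}$.

Our lower bounds remain valid for larger classes, such as heterogeneous losses or oracles with only $\mathbb E\|g\|_2^2\le\tau^2$. We write

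$$s=\frac{\tau}{\sqrt d},\qquad c_n=\frac1{1+\delta_{g,n}},\qquad N_g=\sum_{n=1}^Nc_n .$$

The quantity $1/N_g$ is the minimum of $\sum_np_n^2(1+\delta_{g,n})$ over weights summing to one, so it plays the role of the sum in (1). As in [1], the error is

$$\mathcal E=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w^k)\|_2^2 .$$

### B. The class of algorithms

**Definition 1 (Momentum-free algorithm).** In round $k$, all parties know $k$, a fresh random seed $U_k$, and a *log*. The log contains all earlier seeds and the entrywise absolute values of all stochastic gradients from earlier rounds. The round has three steps, each given by arbitrary measurable functions of this common information and the stated inputs.

1. Each device makes $H$ successive queries at points $w^k+z$. The offset $z\in\delta\mathbb Q^d$ is a function of its own earlier replies in this round.
2. Device $n$ computes a vector $y_n$, of any fixed length, from its replies and sends $Q_n(y_n)$.
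3. The server computes $J^k\in\mathbb Z^d$ from the messages and sets $w^{k+1}=w^k+\delta J^k$.

None of these functions takes $w^k$ as an argument.

The class allows unlimited precision within a round. It includes biased or correlated rounding, sign and normalized updates, nonlinear aggregation, and RMSProp-type scaling computed from individual stochastic gradients. It excludes momentum, error feedback, master weights, iterate averaging, and operations that read the weights, such as decoupled weight decay.

Algorithm 1 of [1], run on a fixed grid, belongs to the class once its aggregated update is rounded to that grid. As printed, it leaves the aggregate unrounded, and our theorems do not cover that version. However, the proof of (1) itself needs iterates on the grid. It uses the bound $\eta\sqrt d\,\delta\tau$ on the mean squared rounding error [1, Lemma 1]. At the off-grid point $(\delta/2,\dots,\delta/2)$ with zero gradient, that error is $d\delta^2/4$ for every step size $\eta$.

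## III. The Optimal Error Floor

### A. A lower bound for all momentum-free algorithms

**Theorem 1.** *Let $K\ge1$, $\lambda=\ln(16K)$ and $B=H\min\{N,\,2N_g+\lambda\}$. For every momentum-free algorithm there is an instance on which*

$$\mathcal E\ \ge\ \frac1{4\pi^2}\max\left\{L^2d\delta^2,\ \frac{L\sqrt d\,\delta\tau}{36\sqrt{B\min\{B,\lambda\}}}\right\}.\tag{3}$$

*The same holds for $\mathcal E_\beta=\sum_{k=0}^K\beta_k\mathbb E\|\nabla F(w^k)\|_2^2$ with any prescribed probability vector $\beta$, and in particular for the last iterate.*

The hard oracle makes most replies zero when $B\gg\ln K$, so that a round contains only $O(\ln K)$ informative replies. Most of these are zero-mean decoys. The decoy law is chosen to maximize the randomness of the algorithm's own update. As a result, the algorithm cannot respond much more strongly to the true signal than it does to the decoys.

**Corollary 1.** *Let $\delta_{g,n}=0$. If a momentum-free algorithm guarantees $\mathcal E\le C\,LH\sqrt d\,\delta\tau/N$ on all instances, then*

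$$K\ge\frac1{16}\exp\left(\frac{N}{(144\pi^2C)^2H^3}\right).$$

This follows from (3) with $B=NH$ and $\min\{B,\lambda\}\le\lambda$. It applies even when the grid is so fine that $L^2d\delta^2$ is negligible. Hence no algorithm in the class satisfies, uniformly in $N$, a bound made of the floor (1) and polynomially vanishing terms.

### B. A matching algorithm

Suppose that $\delta_{g,n}=0$, so that $B=NH$. Set

$$\Lambda=\lfloor K^{1/3}\rfloor,\qquad \ell=\min\{B,\tfrac1{10}\ln\Lambda\},\qquad T=L\delta+\frac{s}{\sqrt{B\ell}},\qquad\psi(x)=\max\{1,|x|\}.$$

**Algorithm 1.** Divide the rounds into epochs of length $\Lambda$, and mark every coordinate *open* at the start of each epoch. In each round, the server receives $B$ gradients $g_1,\dots,g_B$ drawn at $w^k$. For each open coordinate $i$, it does the following.

1. With $x_j=g_{j,i}/(BT)$, compute
$$W=\prod_{j=1}^B\psi(x_j),\qquad Y_\pm=\prod_{j=1}^B\Big(1\pm\frac{x_j}{\psi(x_j)}\Big).$$
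2. With probability $\min\{1,W/\Lambda\}$, *accept* the batch and close coordinate $i$ for the rest of the epoch.
3. If the batch was accepted, set $J_i^k=\mp1$ with probability $\frac1{2d}\min\{1,Y_\pm/\Lambda\}$.

In all other cases $J_i^k=0$.

The coins are read from the seed, and $W$ depends only on magnitudes. The flags are thus functions of the log, and the algorithm is momentum-free. The flags prevent the noise law from controlling how often a coordinate is updated.

**Theorem 2.** *Let $\delta_{g,n}=0$, $B=NH$ and $\kappa=\lceil\max\{2,d,B,\Delta/(L\delta^2)\}\rceil$. If $K\ge\kappa^{36}$, then on every instance Algorithm 1 satisfies*

$$\mathcal E\le452\left(L^2d\delta^2+\frac{7L\sqrt d\,\delta\tau}{\sqrt{B\min\{B,\ln K\}}}\right).$$

Theorems 1 and 2 give the minimax rate stated in the abstract. If also $K\ge e^{NH}$ and $L\sqrt d\,\delta\le\tau/(NH)$, this rate is $\Theta(L\sqrt d\,\delta\tau/(NH))$. Algorithm 1 serves to prove tightness, and we have not optimized its constants or the exponent 36.

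### C. Rules that see only the aggregated gradient

**Definition 2 (Aggregate rule).** Each device sends $Q_n(\bar g_n)$, where $\bar g_n$ is the average of $H$ gradients drawn at $w^k$. The update $J^k$ is an arbitrary measurable function of $k$, the seed $U_k$, and
$$\bar g=\frac1{N_g}\sum_{n=1}^Nc_nQ_n(\bar g_n).$$

For identical quantizers, $\bar g$ is the ordinary average. Let $Q_w$ denote coordinatewise unbiased stochastic rounding to $\delta\mathbb Z^d$.

**Theorem 3.** *Let $N_g\ge1$ and $\bar\tau=\tau/\sqrt{HN_g}$.*

*(a) For every aggregate rule and every $K\ge1$, there is an instance on which*
$$\mathcal E\ge\frac1{4\pi^2}\max\Big\{L^2d\delta^2,\ \frac{L\sqrt d\,\delta\bar\tau}{1024}\Big\}.$$
*The same holds for any prescribed $\mathcal E_\beta$.*

*(b) If $K\ge\Delta/(Ld\delta^2)$, the rule $w^{k+1}=w^k+Q_w(-\eta\bar g)$ with $\eta=\min\{1/(4L),\sqrt d\,\delta/\bar\tau\}$ satisfies $\mathcal E\le9L^2d\delta^2+4L\sqrt d\,\delta\bar\tau$ on every instance.*

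Part (b) is the standard analysis of stochastic rounding, included for comparison. Part (a) shows that the interaction between $\delta_w$ and $\delta_g$ in (1) is unavoidable for aggregate rules. Its correct form is $\delta_w/\sqrt{N_g}$.

The hard oracles above change from round to round. This is unnecessary for time-invariant algorithms that query only the current model.

**Proposition 1.** *Suppose that the algorithm uses neither $k$ nor the log, and makes all queries at $w^k$. Then the lower bounds on $\mathcal E$ in Theorems 1 and 3(a), divided by 5, hold with a single oracle $P(\cdot\mid v)$ used in every round.*

## IV. Related Work

*Quantized weights.* Li et al. [2] prove upper bounds for SGD with stochastic rounding whose floor is linear in the grid spacing, and Li and De Sa [3] refine the dependence on dimension. The closest lower bound is that of Yang et al. [4, Theorem 3]. They show that constant-step SGD with stochastic rounding has an $\Omega(\sigma\delta)$ floor on a scalar quadratic with Gaussian noise of variance $\sigma^2$. Their instance is convex, whereas ours is nonconvex and works against whole classes of update rules.

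Nikdan et al. [5] feed rounding errors into a momentum buffer. They also note the floor caused by the output lying on the grid, which corresponds to our elementary term $L^2d\delta^2$. Their method keeps signed state and lies outside our class. Wang and Mahoney [6] prove matching bounds for linear-model SGD with rounded features.

*Quantized gradients.* The lower bounds in [7], [8] limit the bits per gradient and leave the optimizer's memory unrestricted. Treating an unbiased compressor as part of the hard instance follows Huang et al. [9].

*Techniques.* Error floors caused by finite memory go back to Hellman and Cover [10] and Leighton and Rivest [11], who study time-invariant automata. The telescoping step in Lemma 1 is in the spirit of the weight bound for regular branching programs [12]. Oracles that reveal information with small probability are standard in optimization lower bounds [13]. Products of affine factors, as in Algorithm 1, are a known device for unbiased estimation of exponentials [14]. To our knowledge, the variance-maximizing decoy argument, which handles arbitrary coupling of coordinates, is new.

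## V. Conclusion

For momentum-free FL on a grid with fixed $H$, the noise-dependent floor cannot decrease faster than $1/\sqrt{N\ln K}$. Under our assumptions and after polynomially many rounds, the bounds are tight without gradient quantization, and tight for aggregate rules with it. For general algorithms with gradient quantization and $N_g\ge\lambda$, a factor $O(\sqrt{\lambda})$ remains between Theorems 1 and 3(b). We do not settle convex losses, or the case in which a scheduled algorithm faces a fixed oracle.

## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

All hard instances use the *erasure quantizers* $Q_n(y)=e_ny/c_n$, with independent $e_n\sim\mathrm{Bernoulli}(c_n)$. These satisfy Assumption 3. We call device $n$ and its replies *heard* if $e_n=1$.

For an integer $m\ge2$, let $\zeta=\exp(2\pi\sqrt{-1}/m)$. Distinct powers of $\zeta$ are at distance at least $2\sin(\pi/m)\ge4/m$. Hence

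$$|x-y|\le\tfrac m4|x-y|^2\qquad\text{for all powers }x,y\text{ of }\zeta.\tag{4}$$

This is where the discreteness of the updates enters. For independent copies $X,X'$ of a random variable on the unit circle,

$$\mathbb E|X-X'|^2=2(1-|\mathbb EX|^2)\le4(1-|\mathbb EX|).\tag{5}$$

Each construction specifies a *record* $\omega$ of a round. The record determines what the round adds to the log, if the algorithm uses one. Its law is the same for every past and for every reply law in the construction. Write $h_k=(\omega_0,\dots,\omega_{k-1})$.

We say that an algorithm is *masked at level $a_0$* if the following holds for all $m\ge2$, all $k<K$, and all measurable weights $b_i(h_k,\omega)\in[0,1]$.

- There is a *reference* law for the replies, as a function of their offsets. It is measurable in $h_k$ and depends on neither $F$ nor $w^k$.
- For every $F$ with $\sup_v\|\nabla F(v)\|_\infty\le a_0/m$ and every $(h_k,w^k)$, there is a *true* law, measurable in $h_k$ and satisfying Assumption 2, such that

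$$\sum_{i=1}^d\mathbb E_\omega\big[b_i|\varphi_i-\varphi_i^0|\big]\le\frac14\sum_{i=1}^d\mathbb E_\omega\big[b_i(1-|\varphi_i^0|)\big]+\frac d{4K}.\tag{6}$$

Here $\varphi_i^0$ and $\varphi_i$ are the conditional expectations of $\zeta^{J_i^k}$ given $\omega$, under the reference and true laws respectively, with the past held fixed.

### A.2 Key Lemmas

**Lemma 1 (From one round to $K$ rounds).** *If an algorithm is masked at level $a_0\le s$, then for every $\beta$ there is an instance with*
$$\mathcal E_\beta\ge\frac{dL\delta}{4\pi^2}\max\{L\delta,a_0\}.$$
*If the algorithm uses no log, it suffices to verify (6) for constant weights, with a reference law independent of $h_k$.*

*Proof.* If $a_0\le L\delta$, take exact gradients of $F(w)=\frac{L\delta^2}{4\pi^2}\sum_i\sin(2\pi w_i/\delta)$. This is an instance by (2), and $\|\nabla F\|_2^2=L^2d\delta^2/(4\pi^2)$ at every grid point.

Now let $a_0>L\delta$. Put $m=\lceil\sqrt{a_0/(L\delta)}\rceil\ge2$ and $a=\sqrt{L\delta a_0}/\pi$. Then $a\le L\delta m/\pi$ and $am\le a_0$. Define

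$$F_+(w)=\frac{am\delta}\pi\sum_i\cos\frac{\pi w_i}{m\delta},\qquad F_-(w)=\frac{am\delta}\pi\sum_i\sin\frac{\pi w_i}{m\delta}.$$

Both functions are $L$-smooth and have partial derivatives bounded by $a\le a_0/m$. Their oscillation is at most $d\delta a_0\le\Delta$. With $\chi_i^k=\zeta^{w_i^k/\delta}$,

$$\|\nabla F_\pm(w^k)\|_2^2=\frac{a^2}2\Big(d\mp\operatorname{Re}\sum_i\chi_i^k\Big).\tag{7}$$

We define complex coefficients backward in time, starting from $\alpha_i^K=\beta_K$. Given $\alpha^{k+1}$, take the reference law of round $k$ for the weights $b_i=|\alpha_i^{k+1}(h_k,\omega)|$, and set

$$\alpha_i^k(h_k)=\beta_k+\mathbb E_\omega\big[\alpha_i^{k+1}(h_k,\omega)\,\varphi_i^0\big].\tag{8}$$

By induction $|\alpha_i^k|\le\sum_{j\ge k}\beta_j\le1$, so these weights are allowed. The coefficients do not depend on the loss. Let

$$\Phi_k=\sum_i\alpha_i^k(h_k)\chi_i^k,\qquad\Psi_k=\sum_i|\alpha_i^k(h_k)|.$$

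The number $\Phi_0$ is deterministic. Choose $F=F_+$ if $\operatorname{Re}\Phi_0\le0$ and $F=F_-$ otherwise, and run the algorithm against the true laws for $F$.

Let $\mathbb E_k$ denote expectation given everything before round $k$. Since $\chi_i^{k+1}=\chi_i^k\zeta^{J_i^k}$, (8) gives

$$\mathbb E_k\Phi_{k+1}-\Phi_k+\beta_k\sum_i\chi_i^k=\sum_i\chi_i^k\,\mathbb E_\omega\big[\alpha_i^{k+1}(\varphi_i-\varphi_i^0)\big].\tag{9}$$

The triangle inequality in (8) gives

$$\sum_i\mathbb E_\omega\big[b_i(1-|\varphi_i^0|)\big]\le\mathbb E_k\Psi_{k+1}-\Psi_k+d\beta_k.\tag{10}$$

Bound the modulus of (9) by (6) and (10), take expectations, and sum over $k<K$. Both sides telescope. Since $\Phi_K=\beta_K\sum_i\chi_i^K$, $\Psi_K=d\beta_K$ and $\Psi_0\ge0$, we obtain

$$\Big|\sum_{k=0}^K\beta_k\,\mathbb E\sum_i\chi_i^k-\Phi_0\Big|\le\frac d4+\frac d4 .$$

By (7) and the choice of $F$, $\mathcal E_\beta\ge a^2d/4=dL\delta a_0/(4\pi^2)$.

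For the last assertion, (8) shows by backward induction that all the coefficients are then constants. $\square$

**Lemma 2 (Variance-maximizing decoys).** *Let $B,\lambda$ be as in Theorem 1, and let $r=\min\{B,\lambda\}$. Every momentum-free algorithm is masked at level $a_0=s/(36\sqrt{Br})$.*

*Proof.* Put

$$p=\frac rB,\qquad t=\frac s{\sqrt p},\qquad\gamma=\frac1{36mr},\qquad\epsilon=3r\gamma=\frac1{12m}\le\frac1{24}.$$

*Step 1: replies and records.* A *kernel* $D$ assigns to each offset $z\in\delta\mathbb Q^d$ a law $D(z)$ on $\{\pm1\}^d$. Under $D$, each query is independently *active* with probability $p$. An inactive query returns $0$. An active query at offset $z$ returns $t\xi$, with a fresh $\xi\sim D(z)$. Every coordinate of a reply has second moment $pt^2=s^2$.

The record $\omega$ consists of the seed, the bits $e_n$, and the activity indicators of all $NH$ queries. Its law does not depend on $D$, and it determines all gradient magnitudes.

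Let $\mathcal G$ be the event that at most $3r$ queries are both active and heard. A sum $X$ of independent Bernoulli variables with mean at most $\bar\mu$ satisfies
$$\Pr(X\ge2\bar\mu+\lambda)\le e^{-2\bar\mu-\lambda}\,\mathbb Ee^X\le e^{(e-3)\bar\mu-\lambda}\le e^{-\lambda}.$$
Thus at most $B$ queries are heard, except with probability $e^{-\lambda}$. Given such a set of heard queries, the number of active ones has mean at most $r$. If $r=B$, this number is at most $r$. If $r=\lambda$, it is at most $3r$ except with probability $e^{-\lambda}$. Therefore

$$\Pr(\mathcal G^c)\le2e^{-\lambda}=\frac1{8K}.\tag{11}$$

*Step 2: the reference law.* Let $\nu^D_\omega$ be the conditional law of $J^k$ given $\omega$ under $D$. By Definition 1, it does not depend on $w^k$. For families $\nu,\nu'$ of subprobability measures on $\mathbb Z^d$, define

$$\mathcal V(\nu,\nu')=\mathbb E_\omega\Big[\mathbf 1_{\mathcal G}\sum_ib_i\sum_{J,J'}|\zeta^{J_i}-\zeta^{J_i'}|^2\,\nu_\omega(J)\,\nu'_\omega(J')\Big].$$

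This form is symmetric, bilinear, and nondecreasing in each argument.

Call $D$ *symmetric* if every $D(z)$ is invariant under $\xi\mapsto-\xi$. The symmetric kernels form a compact metrizable space in the product topology. For fixed $\omega$, there are finitely many possible sign transcripts, and the probability of each is a product of entries of $D$. By dominated convergence, $\mathcal V(\nu^D,\nu^D)$ is continuous in $D$.

Let $D^0$ maximize this quantity over symmetric kernels. We can choose $D^0$ measurably in $h_k$, because a function that is measurable in a parameter and continuous on a compact metric space has a measurable maximizer [15, Theorem 18.19]. The kernel $D^0$ defines the reference law. Write $\nu^0=\nu^{D^0}$ and $V=\mathcal V(\nu^0,\nu^0)$. By (5),

$$V\le4\sum_i\mathbb E_\omega\big[b_i(1-|\varphi_i^0|)\big].\tag{12}$$

*Step 3: the true law.* Since $pt\gamma=a_0/m$, there is a product law $\Sigma(z)$ on $\{\pm1\}^d$ with mean $\nabla F(w^k+z)/(pt\gamma)$. Use the kernel

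$$D=(1-\gamma)D^0+\gamma\Sigma .$$

As $D^0$ is symmetric, the replies are unbiased. At points that cannot be queried, return the exact gradient. Assumption 2 then holds. Write $\nu=\nu^D$.

*Step 4: comparison.* Let $\check\Sigma$ be the image of $\Sigma$ under $\xi\mapsto-\xi$. The kernel $\tilde D=(D+\gamma\check\Sigma)/(1+\gamma)$ is symmetric, and

$$(1-\gamma)D^0\le D\le(1+\gamma)\tilde D .$$

Fix $\omega\in\mathcal G$. The update is a function of the at most $3r$ sign vectors of the heard active queries. The offset of each such query is determined by earlier sign vectors of the same device, in the same way for every kernel. Multiplying the kernel inequalities along a transcript gives

$$(1-\epsilon)\nu^0_\omega\le\nu_\omega\le e^{\epsilon}\nu_\omega^{\tilde D}.$$

On $\mathcal G$ we can therefore write $\nu=(1-\epsilon)\nu^0+\nu'$, where $\nu'_\omega\ge0$ has mass $\epsilon$. The maximality of $D^0$ yields

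$$(1-\epsilon)^2V+2(1-\epsilon)\mathcal V(\nu',\nu^0)\le\mathcal V(\nu,\nu)\le e^{2\epsilon}\,\mathcal V(\nu^{\tilde D},\nu^{\tilde D})\le e^{2\epsilon}V .$$

For $\epsilon\le1/24$ we have $e^{2\epsilon}-(1-\epsilon)^2\le4.2\epsilon$. It follows that $\mathcal V(\nu',\nu^0)\le3\epsilon V$.

On $\mathcal G$,
$$\varphi_i-\varphi_i^0=\sum_{J,J'}(\zeta^{J_i}-\zeta^{J_i'})\,\nu'_\omega(J)\,\nu^0_\omega(J').$$
Applying (4) to each term, we get

$$\sum_i\mathbb E_\omega\big[\mathbf 1_{\mathcal G}\,b_i|\varphi_i-\varphi_i^0|\big]\le\frac m4\mathcal V(\nu',\nu^0)\le\frac V{16}.$$

By (11), the event $\mathcal G^c$ contributes at most $2d/(8K)$. Together with (12), this proves (6). $\square$

### A.3 Main Results

Since $B\ge r\ge1$, the level in Lemma 2 is at most $s$. Lemma 1 applies, and substituting $ds=\sqrt d\,\tau$ gives (3) for every $\beta$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Additional Notation

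Condition on the past and fix an open coordinate $i$. Write $\mu=\partial_iF(w^k)$, so that $|\mu|\le s$. The variables $x_j$ are i.i.d., with mean $\theta=\mu/(BT)$ and $\mathbb Ex_j^2\le\ell/B\le1$. Let $Z=\mathbb E\psi(x_1)$. Since $\psi(x)^2\le1+x^2$,

$$\max\{1,|\theta|\}\le Z\le\sqrt2,\qquad\mathbb EW=Z^B\le e^{\ell/2},\qquad\mathbb EW^2\le e^\ell.\tag{13}$$

By (2), $s/(L\delta)\le\kappa$. Also $\Lambda\ge\kappa^{12}$ and $e^{5\ell}\le\sqrt\Lambda$. Hence

$$\varepsilon:=\frac{8B^2e^{5\ell}}\Lambda\le\frac1\kappa\le\frac{L\delta}s.\tag{14}$$

Let $A=\mathbb E\min\{1,W/\Lambda\}$ be the acceptance probability.

### B.2 Key Lemma

**Lemma 3 (Descent per accepted batch).** *We have $A\ge1/\Lambda$ and*
$$\mathbb E\Big[\mu J_i+\frac{L\delta}2J_i^2\Big]\le\frac A{6d\Lambda T}\big(24L\delta T-\mu^2\big).$$

*Proof.* The first claim follows from $W\ge1$. From $y-y^2\le\min\{1,y\}\le y$, (13), and $e^\ell\le\Lambda/2$, we also get

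$$A\le Z^B/\Lambda\le2A.\tag{15}$$

By symmetry assume $\mu\ge0$, and put $u=B\theta/Z=\mu/(TZ)\le B$. Define

$$q_\pm=\frac{\Lambda^2}{Z^B}\,\mathbb E\big[\min\{1,W/\Lambda\}\min\{1,Y_\pm/\Lambda\}\big],$$

so that $\Pr(J_i=\mp1)=Z^Bq_\pm/(2d\Lambda^2)$. The product $WY_\pm=\prod_j(\psi(x_j)\pm x_j)$ has mean $(Z\pm\theta)^B$. Therefore $q_-\le1$ and $q_+\le e^u$.

To bound $q_+$ from below, let $\vartheta=(1+u)/(1+\theta/Z)^B$, which is at most 1 by Bernoulli's inequality. Let $G=\vartheta WY_+/Z^B$, so that $\mathbb EG=1+u$. Since $|\psi(x)+x-1|\le2|x|$, each factor $\psi(x_j)+x_j$ has variance at most $4\ell/B$. Its mean is at least 1, so $\mathbb EG^2\le(1+u)^2e^{4\ell}$.

For $y,y'\ge0$ we have $\min\{1,y\}\min\{1,y'\}\ge yy'(1-y-y')$. Apply this with $y=W/\Lambda$ and $y'=\vartheta Y_+/\Lambda$, and use $\vartheta Y_+\le Z^BG$. Cauchy–Schwarz and (13) give

$$q_+\ge1+u-\frac{\mathbb E[GW]+Z^B\,\mathbb EG^2}\Lambda\ge1+u-\frac{2(1+B)^2e^{5\ell}}\Lambda\ge1+u-\varepsilon .$$

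The expectation in the lemma equals $Z^BR/(2d\Lambda^2)$, where
$$R=-(\mu-L\delta/2)\,q_++(\mu+L\delta/2)\,q_- .$$

If $\mu\ge L\delta$, then (13) and (14) give
$$R\le L\delta-\mu u/2+\varepsilon\mu\le2L\delta-\mu^2/(3T).$$
If $\mu<L\delta$, then $u\le1$, so $R\le(e+3)L\delta/2\le3L\delta$, and also $\mu^2/T\le L\delta$. In both cases $R\le4L\delta-\mu^2/(3T)$. Applying (15) to these two terms proves the lemma. $\square$

### B.3 Main Results

For the analysis, complete the last epoch using exact gradients. There are then $n_e=\lceil K/\Lambda\rceil\le2K/\Lambda$ epochs. Write $\mu^k=\nabla F(w^k)$, and let $I_{k,i}$ indicate that coordinate $i$ accepts in round $k$. Smoothness gives
$$F(w^{k+1})-F(w^k)\le\delta\sum_i\Big(\mu_i^kJ_i^k+\frac{L\delta}2(J_i^k)^2\Big).$$
Each coordinate accepts at most once per epoch. Summing Lemma 3 over all rounds and open coordinates therefore gives

$$\mathbb E\sum_{k,i}I_{k,i}(\mu_i^k)^2\le24n_edL\delta T+\frac{6d\Lambda T\Delta}\delta.\tag{16}$$

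Consider an epoch starting at round $k_0$, and let $S_e$ be its contribution to the left side of (16). Let $M_e$ be the number of coordinates that move in this epoch. An acceptance causes a move with probability at most $1/d$, so $\mathbb EM_e\le1$. Throughout the epoch, $\|\mu^k-\mu^{k_0}\|_2^2\le L^2\delta^2M_e$.

Given the past at $k_0$, each coordinate accepts during the epoch with probability at least $1-(1-1/\Lambda)^\Lambda\ge1/2$. Summing over the rounds of this epoch,

$$\tfrac12\,\mathbb E\|\mu^{k_0}\|_2^2\le\mathbb E\sum_{k,i}I_{k,i}(\mu_i^{k_0})^2\le2S_e+2dL^2\delta^2 .$$

Every round $k$ of the epoch thus satisfies
$$\mathbb E\|\mu^k\|_2^2\le2\,\mathbb E\|\mu^{k_0}\|_2^2+2L^2\delta^2\le8S_e+10dL^2\delta^2 .$$
Averaging over rounds and using (16),

$$\mathcal E\le384\,dL\delta T+\frac{48\,d\Lambda^2T\Delta}{\delta K}+20\,dL^2\delta^2\le452\,dL\delta T,$$

because $\Lambda^2/K\le1/\Lambda\le L\delta^2/\Delta$ and $L\delta\le T$. Finally, $\Lambda\ge K^{1/4}$ implies $\ell\ge\min\{B,\ln K\}/40$. Substituting this into $T$ proves the theorem. $\square$

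## Appendix C. Proof of Theorem 3

### C.1 Additional Notation

Let $B_g=HN_g\ge1$ and $t=s\sqrt{B_g}$. With erasure quantizers, $B_g\bar g$ is the sum of the heard replies. The record is the seed $U$. Fix a round, and let $X_i(x,U)$ be the value of $\zeta^{J_i}$ when this sum equals $x$. For constant weights $b_i\in[0,1]$, define

$$\Gamma(x)=\sum_ib_i\,\mathbb E_U|X_i(x,U)-X_i(0,U)|^2,\qquad\rho=\sup_x\frac{\Gamma(x)}{t^2+\|x\|_\infty^2}<\infty .$$

### C.2 Key Lemma

**Lemma 4 (A single decoy).** *Every aggregate rule satisfies the masking condition for constant weights at level $a_0=s/(1024\sqrt{B_g})$, with a reference law independent of $h_k$.*

*Proof.* Choose $x^*$ with $\Gamma(x^*)\ge\frac\rho2(t^2+\|x^*\|_\infty^2)$, and put

$$q=\frac{t^2}{4(t^2+\|x^*\|_\infty^2)}\le\frac14,\qquad\gamma=\frac1{1024m}.$$

Under the reference law, a reply is a decoy with probability $q/B_g$ and is zero otherwise. A decoy equals $\pm x^*$ with a uniform sign. Under the true law, each reference reply at $v$ is independently replaced, with probability $\gamma/B_g$, by $B_g\nabla F(v)/\gamma$. This vector has sup norm at most $t$. The true replies are unbiased, with coordinatewise second moment at most $(q\|x^*\|_\infty^2+\gamma t^2)/B_g\le s^2$.

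Let $S^0$ and $S$ be the heard sums before and after replacement. Let $n_1$ count the heard decoys before replacement, and let $n_2$ count the heard replacements. The variable $\xi=\sum_ne_n/N_g$ satisfies $\mathbb E\xi=1$, $\mathbb E\xi^2\le2$ and $\mathbb E\xi^3\le5$, since $N_g\ge1$. Given $\xi$, the counts $n_1,n_2$ are independent binomials with means $q\xi$ and $\gamma\xi$.

Both sums have sup norm at most $n_1\|x^*\|_\infty+n_2t$, and they agree if $n_2=0$. Moreover,

$$\begin{aligned}&\mathbb E\big[\mathbf 1_{\{n_2\ge1\}}(t^2+2n_1^2\|x^*\|_\infty^2+2n_2^2t^2)\big]\\&\qquad\le\gamma t^2+2\gamma q\|x^*\|_\infty^2(2+5q)+2t^2(\gamma+2\gamma^2)\le6\gamma t^2 .\end{aligned}$$

Compare both $X_i(S,U)$ and $X_i(S^0,U)$ with $X_i(0,U)$, and use (4). Since the replies are independent of $U$,

$$\sum_ib_i\,\mathbb E_U|\varphi_i-\varphi_i^0|\le\frac m4\,\mathbb E\big[\mathbf 1_{\{n_2\ge1\}}(\Gamma(S)+\Gamma(S^0))\big]\le3m\gamma\rho t^2=\frac{3\rho t^2}{1024}.\tag{17}$$

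If $\rho=0$, this proves (6). Otherwise $x^*\ne0$. We have $\Pr(n_1=0)\ge3/4$ and
$$\Pr(n_1=1)\ge\mathbb En_1-\mathbb E[n_1(n_1-1)]\ge q-2q^2\ge q/2 .$$
Hence $\Pr(S^0=0)\ge3/4$ and $\Pr(S^0=x^*)\ge q/4$. Apply (5) conditionally on $U$, keeping only the outcomes in which one copy of $S^0$ is $0$ and the other is $x^*$. This gives

$$4\sum_ib_i\,\mathbb E_U(1-|\varphi_i^0|)\ge2\cdot\frac34\cdot\frac q4\,\Gamma(x^*)\ge\frac{3\rho t^2}{64}.$$

Comparison with (17) proves (6). $\square$

### C.3 Main Results

Part (a) follows from Lemmas 1 and 4.

For part (b), condition on the past and let $\mu=\nabla F(w^k)$. The messages are independent with mean $\mu$. Message $n$ has variance at most $\delta_{g,n}\|\mu\|_2^2+(1+\delta_{g,n})\tau^2/H$. Therefore

$$\mathbb E\|\bar g\|_2^2\le\|\mu\|_2^2+\frac{\|\mu\|_2^2+\tau^2/H}{N_g}\le2\|\mu\|_2^2+\bar\tau^2 .$$

Stochastic rounding of a scalar $y$ has variance at most $\delta\operatorname{dist}(y,\delta\mathbb Z)\le\delta|y|$. By smoothness,

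$$\begin{aligned}\mathbb E_kF(w^{k+1})-F(w^k)&\le-\eta\|\mu\|_2^2+\frac L2\Big[\eta^2(2\|\mu\|_2^2+\bar\tau^2)+\eta\delta\sqrt d\,(\sqrt2\|\mu\|_2+\bar\tau)\Big]\\&\le-\frac\eta2\Big[\|\mu\|_2^2-L^2d\delta^2-2L\sqrt d\,\delta\bar\tau\Big].\end{aligned}$$

The second line uses the two upper bounds on $\eta$ and $L\delta\sqrt{d/2}\,\|\mu\|_2\le\|\mu\|_2^2/4+L^2d\delta^2/2$. Summing over rounds gives
$$\mathcal E\le\frac{2\Delta}{\eta K}+L^2d\delta^2+2L\sqrt d\,\delta\bar\tau .$$
The claim follows from $\Delta/K\le Ld\delta^2$ and $1/\eta\le4L+\bar\tau/(\sqrt d\,\delta)$. $\square$

## Appendix D. Proof of Proposition 1

If $a_0\le L\delta$, the oracle in Lemma 1 is already fixed. Otherwise let $\varrho=e^{-4/K}$, and apply Lemma 1 with $\beta_k\propto\varrho^k$ for $k<K$ and $\beta_K=0$. With $F$, $a$ and $m$ as in its proof, the function $f=\|\nabla F\|_2^2/(a^2d)$ takes values in $[0,1]$. The oracle constructed there achieves

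$$(1-\varrho)\sum_{k<K}\varrho^k\,\mathbb Ef(w^k)\ge\frac{1-e^{-4}}4>0.245 .$$

View the choice of oracle as a Markov decision process. Its state is $w^k/\delta$ modulo $2m$, its actions are the reply laws allowed by Assumption 2, and its reward is $f$. The state space is finite. The transitions do not depend on time, by the hypothesis on the algorithm.

A discounted process with finitely many states and bounded rewards has an $\varepsilon$-optimal deterministic stationary policy for every $\varepsilon>0$ [16, Theorem 6.2.11]. Such a policy is a fixed oracle, which we extend off the grid by exact gradients. Choose one with normalized discounted value at least $0.24$. The rounds $k\ge K$ contribute at most $e^{-4}<0.02$ to this value. Since $(1-\varrho)\varrho^k\le4/K$, we conclude that $\mathcal E\ge a^2d/20$. This is one fifth of the bound in Lemma 1. $\square$
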